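# Back-off Limits of Stochastic Model Predictive Control with a Single Interpolation Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely stochastic model predictive control can follow $m$ individual chance constraints under Gaussian noise, if the tube gain is fixed and one scalar interpolates the initial state and its variance. We prove a lower bound on the back-off, the mean distance to the constraints, which holds for every cost function and every causal choice of the scalar. For $m$ independent integrators with unit noise, we determine the limits as $m$ grows. Keeping all tightened constraints active gains at most a fraction $O(m^{-1/2})$ over indirect feedback, whose back-off is unbounded for slow tube gains and long runs. In that regime and without input constraints, the optimal back-off is asymptotically $1.381\ldots\,q^{2/3}(2\ln m)^{1/6}$, where $q$ is the quantile used for tightening. It is attained by keeping a reserve and applying the interpolation value $(\sqrt{13}-3)/2$ periodically. With input constraints, a long horizon and sufficient initial distance to the constraints, the optimal order is $\sqrt{\ln m}$, whereas binary resets require at least order $(\ln m)^{2/3}$. The controllers attaining these limits satisfy the chance constraints in closed loop.

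## I. Introduction

Many processes are most profitable close to a constraint, while disturbances force the controller to keep some distance. Stochastic model predictive control (SMPC) reduces this distance by accepting a small risk of violation [2]. Schlüter and Allgöwer [1] reduce it further by interpolating both the nominal state and the error variance between measurement and prediction. They demonstrate the gain on an example with one constraint. In this work, we ask how much can be gained at best, once several constraints share the interpolation variable.

*Related work:* For bounded disturbances, one can initialize with the measurement in every step by keeping a margin against the worst disturbance [2], [3]. For unbounded disturbances, reset schemes switch between measurement and prediction [4], [5], while indirect feedback always uses the prediction [6]. Continuous interpolation was introduced with offline tubes in [7], [8] and extended to the variance in [1]. More recent schemes leave this class by optimizing the feedback [10] or relaxing the constraints [11].

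Within the class, the closed-loop advantage of interpolation over resets has been supported by simulation [7]. Closest to our question is [9]. For bounded disturbances, it compares robust tightening, indirect feedback and periodic resets through edge cases and simulations, one of which uses the distance to the constraint as its cost. Our controllers borrow three ideas from this literature: the margin from [2], [3], the periodic update from [9], and an error process that is independent of the online decisions from [6]. We know of no earlier lower bound on the back-off that covers all interpolation rules.

*Contribution:* We show that using the measurement requires a reserve on all constraints at once, and we compute its price. This gives a lower bound for general linear systems (Theorem 1). For a large bank of integrators, we obtain three further results.

- Without a reserve, the variable-size tube is on average almost as large as the tube of indirect feedback (Theorem 2).
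- Without input constraints, the optimal back-off equals the value of a scalar deterministic problem up to a vanishing error. For slow tube gains and long runs we find its sharp constant, and interpolation improves on binary resets by about 4% (Theorem 3).
- With input constraints, again for slow gains and long runs, interpolation improves on binary resets by a factor that grows without bound in $m$, provided the horizon and the initial distance are large enough (Theorem 4).

All results concern the back-off, not the quadratic cost.

*Notation:* A subscript $k$ in $z_k(t)$ marks a prediction $k$ steps ahead. Averages are written $\bar y=\frac1m\sum_i y_i$ and $\langle f\rangle=\frac1T\sum_{t=1}^T f(t)$, and $y^+=\max\{y,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We set $\operatorname{dlyap}(A,W)=\sum_{k\ge0}A^kW(A^k)^\top$ and $L_m=\sqrt{2\ln m}$.

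## II. Problem Setup

We consider $x(t+1)=Ax(t)+Bu(t)+w(t)$ with deterministic $x(0)$ and independent $w(t)\sim\mathcal N(0,W)$, subject to

$$\mathbb P(c_i^\top x(t)\le d_i)\ge\varrho,\qquad i=1,\dots,m. \tag{1}$$

Here $\varrho\in(\frac12,1)$ and $q=\Phi^{-1}(\varrho)>0$. We assume that the noise acts on every constraint, and scale such that $c_i^\top Wc_i=1$. The tube gain $K$ makes $A_K=A+BK$ Schur stable, and $V_\infty=\operatorname{dlyap}(A_K,W)$.

At time $t$, the scheme of [1] selects $\xi(t)\in[0,1]$ and inputs $v_0(t),\dots,v_{N-1}(t)$ subject to

$$\begin{aligned}
&z_0(t)=(1-\xi(t))x(t)+\xi(t)z_1(t-1),&&V_0(t)=\xi(t)^2V_1(t-1),\\
&z_{k+1}=Az_k+Bv_k,&&V_{k+1}=A_KV_kA_K^\top+W,\\
&c_i^\top z_k+q\sqrt{c_i^\top V_kc_i}\le d_i\quad(0\le k<N),&&z_N\in\mathcal Z_F.
\end{aligned}\tag{2}$$

Input constraints, if present, are tightened in the same way using $KV_kK^\top$. The applied input is $u(t)=v_0(t)+K(x(t)-z_0(t))$. We take $N\ge2$, $z_1(-1)=x(0)$ and $V_1(-1)=0$.

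We call a controller *admissible* if it causally selects a point of (2) at every time. It may use any cost function, memory, or independent random seed. It uses values $\xi(t)\in\Xi$, where $\Xi=[0,1]$ for interpolation and $\Xi=\{0,1\}$ for resets. Indirect feedback is the choice $\xi\equiv1$. The *back-off* is

$$\beta_T=\frac1m\sum_{i=1}^m\mathbb E\langle d_i-c_i^\top x\rangle .$$

We write $\mathbb E_t$ for the expectation given $w(0),\dots,w(t-1)$ and the seed. The prediction error $e(t)=x(t)-z_1(t-1)$ satisfies $e(0)=0$ and

$$e(t)=\mu(t)+w(t-1),\qquad \mu(t)=\xi(t-1)A_Ke(t-1).$$

Since $\xi\le1$, induction gives

$$\mathbb E[e(t)e(t)^\top]\preceq\sum_{k<t}A_K^kW(A_K^k)^\top\preceq V_\infty. \tag{3}$$

*Remark 1:* If $\xi$ depends on the noise, then $e(t)$ need not be Gaussian, and resetting the variance can lose (1) in closed loop [5], [7]. We therefore do not use [1, Thm. 2]. Our lower bounds hold whether or not (1) is met, and we verify (1) directly for the controllers that we construct.

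## III. The Price of Interpolation

Define the margin $r_i(t)=d_i-c_i^\top z_1(t-1)$ and the tube width $s_i(t)=(c_i^\top V_1(t-1)c_i)^{1/2}$. Both are known at time $t-1$. The constraint for $k=1$ at time $t-1$ and the constraint for $k=0$ at time $t$ read

$$r_i(t)\ge qs_i(t), \tag{4}$$

$$r_i(t)\ge(1-\xi(t))\,c_i^\top e(t)+q\,\xi(t)s_i(t). \tag{5}$$

These are the only state constraints that our lower bounds use. The bounds thus hold for every terminal set and for every larger tightening.

We call $r_i-qs_i$ the *reserve*. If a constraint has no reserve and is violated by $x(t)$, then (5) forces $\xi(t)=1$ for the whole system. Using the measurement is therefore governed by a joint chance constraint, in the sense of [12], although (1) consists of individual ones.

### A. A General Lower Bound

For $p\in(0,1)$ and $L\ge0$, let

$$\ell(p)=\inf\{\bar y:\ \mathbb P(c_i^\top w\le y_i\ \forall i)\ge p\},\qquad \omega(L)=\int_0^1(L-\ell(p))^+\,dp .$$

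Since $\ell(p)\ge\Phi^{-1}(p)$, the integral is finite. If the $c_i^\top w$ are independent, log-concavity gives $\prod_i\Phi(y_i)\le\Phi(\bar y)^m$. Then $\ell(p)=\Phi^{-1}(p^{1/m})$ and

$$\omega(L)=\int_{-\infty}^L\Phi(y)^m\,dy\le(L+1)\,\Phi(L)^{m-1}. \tag{6}$$

**Lemma 1.** For every admissible controller and every $L\ge0$,

$$\beta_T\ge\mathbb E\langle q\xi\bar s+(1-\xi)L\rangle-\omega(L)-\mathbb E\langle|\bar c^\top e|\rangle .$$

*Proof:* Fix $t\ge1$ and condition on time $t-1$, so that $r_i$, $s_i$ and $\mu$ are constants. Let $\xi_p$ be the conditional $p$-quantile of $\xi(t)$.

Inequality (5) is affine in $\xi$. It holds at $\xi(t)$ and, by (4), at $1$. Hence it holds at $\xi_p$ on the event $\{\xi(t)\le\xi_p\}$, which has probability at least $p$. If $\xi_p<1$, the vector with entries

$$y_i=\frac{r_i-q\xi_ps_i}{1-\xi_p}-c_i^\top\mu$$

is therefore feasible in the definition of $\ell(p)$. It follows that

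$$\bar r\ge q\xi_p\bar s+(1-\xi_p)(\bar c^\top\mu+L)-(L-\ell(p))^+ .$$

By (4), this also holds if $\xi_p=1$. Integrating over $p$ and subtracting $\bar c^\top\mu=\mathbb E_{t-1}[\bar c^\top e]$ yields

$$\mathbb E_{t-1}[\bar r-\bar c^\top e]\ge\mathbb E_{t-1}[q\xi\bar s+(1-\xi)L]-\omega(L)-|\bar c^\top\mu| .$$

The claim follows from Jensen's inequality and $\beta_T=\mathbb E\langle\bar r-\bar c^\top e\rangle$. ∎

The widths depend only on the sequence $\xi$. This leads to the deterministic scheduling problem

$$\Gamma_T^\Xi(L)=\min_{\xi\in\Xi^T}\langle q\xi\bar s+(1-\xi)L\rangle, \tag{7}$$

in which $L$ is the price of one full reset.

**Theorem 1.** For every admissible controller and every $L\ge0$,

$$\beta_T\ge\Gamma_T^\Xi(L)-\omega(L)-\sqrt{\bar c^\top V_\infty\bar c}.$$

Moreover, with $\sigma_i=(c_i^\top V_\infty c_i)^{1/2}$ and

$$L_*=\frac qm\sum_{i=1}^m\frac{c_i^\top\operatorname{dlyap}(A_K,V_\infty)\,c_i}{\sigma_i},$$

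we have $\Gamma_T^\Xi(L_*)\ge q\bar\sigma-L_*/T$.

*Proof:* The first claim follows from Lemma 1 and (3). For the second, fix $i$ and let $h_k=c_i^\top A_K^kW(A_K^k)^\top c_i$ and $\pi_k=\xi(t)\cdots\xi(t-k)$. Then $\xi(t)^2s_i(t)^2=\sum_{k<t}h_k\pi_k^2$ and $\sigma_i^2=\sum_kh_k$. By the Cauchy–Schwarz inequality,

$$\sigma_i\,\xi(t)s_i(t)\ge\sum_{k<t}h_k\pi_k\ge\sum_{k<t}h_k\Big(1-\sum_{j=0}^k(1-\xi(t-j))\Big).$$

Averaging over $t$ gives

$$\sigma_i\langle\xi s_i\rangle\ge\sigma_i^2-\big(\tfrac1T+\langle1-\xi\rangle\big)\sum_{k\ge0}(k+1)h_k .$$

The last sum equals $c_i^\top\operatorname{dlyap}(A_K,V_\infty)c_i$. Multiply by $q/\sigma_i$ and average over $i$. ∎

For $m$ independent copies of any fixed plant with one constraint, Theorem 1 and (6) give $\liminf_T\beta_T\ge q\bar\sigma-O(m^{-1/2})$. The value $q\bar\sigma$ is the stationary back-off of indirect feedback with active constraints. However, the implied constant depends strongly on the plant. For slow tube dynamics, large gains remain possible, as we show next.

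### B. A Bank of Integrators

From here on, *the bank* denotes the system with $A=B=W=I_m$, constraints $x_i\le d$, and $K=-(1-a)I_m$ for some $a\in(0,1)$. This is the LQR gain for state weight $1$ and input weight $a/(1-a)^2$. Let $\sigma(t)^2=\sum_{k<t}a^{2k}$. We assume $d\ge q\sigma(\infty)$, $x_i(0)\le d$ and $0\in\mathcal Z_F$.

All channels have the same width, with

$$s(0)=0,\qquad s(t+1)^2=a^2\xi(t)^2s(t)^2+1,\qquad s(t)\le\sigma(t).$$

Telescoping gives $\langle(1-\xi^2)s^2\rangle\le1$. By the Cauchy–Schwarz inequality,

$$\langle(1-\xi)s\rangle\le\sqrt{\langle1-\xi\rangle}\le1 . \tag{8}$$

The bound (3) is too weak as $a\to1$. We replace it by a comparison of the error with the realized width.

**Lemma 2.** Consider the bank with any causal $\xi$. For a unit vector $g$, let $y(t)=g^\top e(t)/s(t)$, $y(0)=0$ and $\alpha_t=(1-s(t)^{-2})^{1/2}$. For each integer $j\ge4$ there is a constant $C_j$, depending only on $j$, such that

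$$(1+s(t)^{-2})\,\mathbb E_{t-1}[y(t)^{2j}]\le\alpha_t^4\,y(t-1)^{2j}+C_js(t)^{-2}. \tag{9}$$

Moreover, $\mathbb E\langle|g^\top e|\rangle\le C_0\,\mathbb E\langle s\rangle$ for an absolute constant $C_0$.

*Proof:* We have $\alpha_ts(t)=a\xi(t-1)s(t-1)$, and thus

$$y(t)=\alpha_ty(t-1)+g^\top w(t-1)/s(t). \tag{10}$$

For $s\ge1$ and standard normal $G$, the binomial formula gives

$$\mathbb E(y+G/s)^{2j}\le(1+s^{-2})y^{2j}+\tfrac12C_js^{-2},$$

because the lower powers of $y$ sum to at most $y^{2j}$ plus a constant. Multiplying by $1+s^{-2}\le2$ and using $(1+s(t)^{-2})\alpha_t^2\le1$ proves (9).

Now take $j=4$, multiply (9) by $s(t)^3$, and note that $\alpha_t^4s(t)^3\le s(t-1)^3$. The terms $\mathbb E[s^3y^8]$ telescope, which leaves $\mathbb E\langle sy^8\rangle\le C_4\mathbb E\langle s\rangle$. Finally, $|y|\le1+y^8$. ∎

### C. The Interpolation Schedule

To solve (7) for the bank, define

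$$\kappa(\theta)=\frac{3^{1/3}(1+\theta+\theta^2)^{2/3}}{1+\theta},\qquad\kappa_\Xi=\min_{\theta\in\Xi}\kappa(\theta).$$

The derivative of $\kappa$ has the sign of $\theta^2+3\theta-1$. The minimizer is therefore $(\sqrt{13}-3)/2$ for interpolation. For resets it is $0$, since $\kappa(1)=3/2$. This gives

$$\kappa_{[0,1]}=\Big(\frac{26\sqrt{13}-70}{9}\Big)^{1/3}=1.381\ldots,\qquad\kappa_{\{0,1\}}=3^{1/3}=1.442\ldots$$

**Lemma 3.** Let $\lambda=(L/q)^{1/3}\ge1$. For the bank, $\Gamma_T^\Xi(L)\le2q\lambda$ for all $a$ and $T$. If $T\ge\lambda^4$ and $1-a\le\lambda^{-4}$, then $\Gamma_T^\Xi(L)=q\,(\kappa_\Xi\lambda+O(1/\lambda))$, with an absolute implied constant.

*Proof:* The objective in (7) is $q\langle\xi s+\lambda^3(1-\xi)\rangle$. Take $\xi=0$ at multiples of $\lceil\lambda^2\rceil$ and $\xi=1$ otherwise. Then $\xi s\le\lambda$ and $\langle1-\xi\rangle\le\lambda^{-2}$, which proves the first claim. By (8), every minimizer thus satisfies

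$$\langle(1-\xi)s\rangle\le\sqrt2/\lambda. \tag{11}$$

For the upper bound, let $\theta$ minimize $\kappa$ on $\Xi$. Set

$$s_*=\lambda\Big(\frac{3}{1+\theta+\theta^2}\Big)^{1/3},\qquad n=\lceil(1-\theta^2)s_*^2\rceil,\qquad \tilde s^2=\frac n{1-\theta^2},$$

so that $\tilde s=s_*+O(1/\lambda)$. Take $\xi=\theta$ at multiples of $n$ and $\xi=1$ otherwise. By induction, $\xi(t)^2s(t)^2\le\theta^2\tilde s^2+(t\bmod n)$. Bounding the sum by an integral, the mean of $\xi s+\lambda^3(1-\xi)$ over a period is at most

$$\frac{2(1+\theta+\theta^2)\tilde s}{3(1+\theta)}+\frac{\lambda^3}{(1+\theta)\tilde s^2}=\kappa_\Xi\lambda+O(1/\lambda).$$

An incomplete last period adds $O(\lambda^3/T)$.

For the lower bound, let $\gamma=\kappa_\Xi\lambda$ and $\psi(s)=\int_0^s2y(\gamma-y)^+dy\le\gamma^3/3$. For $s\le\gamma$ and $\theta\in[0,1)$, maximizing over $s$ gives

$$\frac{\psi(s)-\psi(\theta s)}{1-\theta}=\gamma s^2(1+\theta)-\tfrac23s^3(1+\theta+\theta^2)\le\Big(\frac\gamma{\kappa(\theta)}\Big)^3 .$$

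For $s>\gamma$, the difference $\psi(s)-\psi(\theta s)$ is either zero or equal to $\psi(\gamma)-\psi(\theta'\gamma)$ with $\theta'=\theta s/\gamma\in[\theta,1)$. Hence, for all $s\ge0$ and $\theta\in\Xi$,

$$\psi(s)-\psi(\theta s)\le\lambda^3(1-\theta),\qquad\psi(s)-\psi(as)\le\gamma^3(1-a),$$

where the second bound uses $\kappa\ge1$. The recursion for $s$ also gives $\psi(s(t))-\psi(a\xi(t-1)s(t-1))\ge\gamma-s(t)$. Combining these three inequalities,

$$s(t)+\lambda^3(1-\xi(t))\ge\gamma-\gamma^3(1-a)+\psi(\xi(t-1)s(t-1))-\psi(\xi(t)s(t)).$$

Averaging over $t$ and using (11) yields $\Gamma_T^\Xi(L)/q\ge\gamma-\gamma^3(1-a+1/T)-\sqrt2/\lambda$. ∎

## IV. Theoretical Limits

### A. Controllers without Reserve

A receding-horizon optimizer assigns no value to a reserve, since its prediction contains no later interpolation. Suppose, for example, that it minimizes the predicted back-off $\sum_{k=1}^{N-1}\sum_i(d-z_{k,i})$ for the bank without input constraints. Then (4) always holds with equality. We show that this removes almost all the benefit of variable-size tubes, however $\xi$ is chosen.

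**Theorem 2.** There is a constant $C$, depending only on $\varrho$, with the following property. If an admissible controller for the bank has $r_i(t)=qs(t)$ for all $i$ and $1\le t\le T$, then

$$\mathbb E\,s(t)\ge\Big(1-\frac Cm\Big)\sigma(t)\quad(t\le T),\qquad\beta_T\ge\Big(1-\frac C{\sqrt m}\Big)q\langle\sigma\rangle .$$

Here $q\langle\sigma\rangle$ is the back-off of indirect feedback with active constraints.

*Proof:* Let $y(t)=e(t)/s(t)\in\mathbb R^m$ and $y(0)=0$. By (5), $\xi(t)<1$ requires $y_i(t)\le q$ for all $i$. We detect this event by finitely many empirical moments.

The polynomial $f(y)=(q-y)(1+y)^{2n}$ is nonnegative for $y\le q$. Its Gaussian mean is

$$2e^{-1/2}\int_0^\infty x^{2n}\varphi(x)\,[(q+1)\cosh x-x\sinh x]\,dx .$$

The bracket is negative for large $x$, so this mean is negative for some $n\ge2$ depending only on $q$. Let $D=2n+1$ and expand $f=\sum_{k=0}^Df_kH_k$ in the probabilists' Hermite polynomials, so that $f_0<0$. Put $M_k(y)=\frac1m\sum_iH_k(y_i)$. If all $y_i\le q$, then $\sum_{k\ge1}f_kM_k(y)\ge|f_0|$, and hence

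$$\sum_{k=1}^DM_k(y)^2\ge c_0:=f_0^2\Big/\sum_{k=1}^Df_k^2>0 . \tag{12}$$

We use two standard facts for $G\sim\mathcal N(0,1)$ [13]. These are Mehler's formula $\mathbb EH_k(\alpha y+\sqrt{1-\alpha^2}G)=\alpha^kH_k(y)$ and the Poincaré inequality $\operatorname{Var}h(G)\le\mathbb Eh'(G)^2$. The coordinates of $y(t)$ follow (10) and are conditionally independent. Therefore

$$\mathbb E_{t-1}M_k(y(t))^2\le\alpha_t^2M_k(y(t-1))^2+\frac1{m^2s(t)^2}\sum_i\mathbb E_{t-1}H_k'(y_i(t))^2 .$$

Choose $C'$ such that $\sum_{k\le D}H_k'(y)^2\le C'(1+y^{2D})$, and define

$$\Psi(y)=\sum_{k=1}^DM_k(y)^2+\frac{C'}{m^2}\sum_iy_i^{2D}.$$

Summing over $k$ and applying (9) with $j=D$ gives

$$\mathbb E_{t-1}\Psi(y(t))\le\alpha_t^2\Psi(y(t-1))+\frac{C'(1+C_D)}{m\,s(t)^2}.$$

Let $U(t)=s(t)^2(1-\Psi(y(t))/c_0)$ and $C=C'(1+C_D)/c_0$. Since $s(t)^2=1+\alpha_t^2s(t)^2$, we obtain

$$\mathbb E_{t-1}U(t)\ge a^2\xi(t-1)^2U(t-1)+1-C/m .$$

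We have $U(0)=0$, and by (12), $\xi(t)<1$ implies $U(t)\le0$. Thus $\xi^2U\ge U$, and iteration gives $\mathbb EU(t)\ge(1-C/m)\sigma(t)^2$. The first claim follows from $U\le s^2\le\sigma s$.

Finally, $\beta_T=\mathbb E\langle qs-\bar e\rangle$, and $\mathbb E|\bar e(t)|\le\sigma(t)/\sqrt m$ by (3). This proves the second claim after enlarging $C$. ∎

*Remark 2:* Over short runs, a similar statement holds for $m$ independent copies of any plant with one constraint, under the quadratic cost of [1]. Suppose that the scheme with $\xi$ fixed to $1$, whose plans are deterministic, has no reserve up to time $T$. Then (5) forces the scheme with free $\xi$ to follow these plans until the first time $t\ge1$ at which no constraint is violated. By a union bound, both schemes coincide up to time $T$ with probability at least $1-T\varrho^m$.

### B. Optimal Back-off without Input Constraints

We now construct a controller with a reserve. Fix $L\ge0$ and a deterministic schedule $\hat\xi(t)\in\Xi$. Let $\hat s$, $\hat\mu$ and $\hat e$ be the quantities that this schedule would generate under the actual noise. They can be computed online, and $\hat e(t)\sim\mathcal N(0,\hat s(t)^2I)$. The controller uses

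$$\begin{aligned}
\xi(t)&=\hat\xi(t)\ \text{ if }\max_iw_i(t-1)\le L,\qquad\xi(t)=1\ \text{ otherwise},\\
r_i(t)&=qs(t)+(1-\hat\xi(t))(L+\mu_i(t)^+)+(\mu_i(t)-\hat\mu_i(t))^+ .
\end{aligned}\tag{13}$$

The margin $r(t)$ is set through $v_0(t-1)$, and each plan is completed by $z_k=0$ for $k\ge2$.

**Lemma 4.** For the bank without input constraints, controller (13) is admissible and satisfies (1) at all times. Let $p=1-\Phi(L)^m$. If $\hat s(t)^2\le S$ for $t\le T$ and $pS\le\frac14$, then

$$\beta_T\le\langle q\hat s+(1-\hat\xi)(L+\hat s)\rangle+(qp+8\sqrt p)\,S^{3/2}.$$

*Proof:* Inequalities (4) and (5) follow by substitution, and $d\ge q\sigma(\infty)$ covers $k\ge2$. Since $\xi\ge\hat\xi$, we have $s\ge\hat s$. Thus

$$x_i(t)-d=e_i(t)-r_i(t)\le\hat e_i(t)-q\hat s(t),$$

which proves (1).

Let $\Delta(t)=\mathbb E|\mu_i(t)-\hat\mu_i(t)|$, so that $\Delta(1)=0$. We have

$$\mu(t+1)-\hat\mu(t+1)=a\xi(t)(\mu(t)-\hat\mu(t))+a(\xi(t)-\hat\xi(t))\hat e(t).$$

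Since $\xi(t)$ depends only on $w(t-1)$, it follows that

$$\mathbb Es(t+1)^2\le(a^2\hat\xi(t)^2+p)\,\mathbb Es(t)^2+1,\qquad\Delta(t+1)\le(a\hat\xi(t)+p)\Delta(t)+\sqrt{pS}.$$

Induction over $t\le T$ gives

$$\mathbb Es(t)^2\le(1+2pS)\hat s(t)^2,\qquad\Delta(t)\le4S\sqrt p\,\hat s(t).$$

Both steps use $pS\le\frac14$. The second also uses $a\hat\xi(t)\hat s(t)=(\hat s(t+1)^2-1)^{1/2}\le\hat s(t+1)-1/(2\sqrt S)$.

As $\mathbb E\hat\mu_i=0$ and $\mathbb E\mu_i^+\le\hat s+\Delta$, we have

$$\mathbb E[r_i-e_i]\le q\,\mathbb Es+(1-\hat\xi)(L+\hat s)+2\Delta .$$

Inserting the two bounds completes the proof. ∎

This controller matches the lower bound of Section III.

**Theorem 3.** Fix $\varrho$ and consider the bank without input constraints. Let $\beta_T^\Xi$ be the infimum of $\beta_T$ over admissible controllers with values in $\Xi$. As $m\to\infty$, uniformly in $a$, $T$ and the remaining data,

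$$\beta_T^\Xi=\Gamma_T^\Xi(L_m)+O\big((\ln m)^{-1/6}\big).$$

If $T\ge\ln m$ and $1-a\le1/\ln m$, then

$$\beta_T^\Xi=\kappa_\Xi\,q^{2/3}(2\ln m)^{1/6}+O\big((\ln m)^{-1/6}\big).$$

Both statements remain true if the infimum is restricted to controllers satisfying (1) in closed loop.

*Proof:* Write $\Gamma=\Gamma_T^\Xi$. For $L'\ge L>0$ we have $\Gamma(L)\le\Gamma(L')\le(L'/L)\Gamma(L)$. By Lemma 3, $\Gamma(L_m\pm1)=\Gamma(L_m)+O(L_m^{-2/3})$.

For the lower bound, take $L=L_m-1$. Lemma 2 and (8) give $\mathbb E\langle|\bar e|\rangle\le C_0m^{-1/2}(\mathbb E\langle\xi s\rangle+1)$. For large $m$, Lemma 1 then yields

$$\beta_T\ge\Big(1-\frac{C_0}{q\sqrt m}\Big)\Gamma(L)-\omega(L)-\frac{C_0}{\sqrt m}.$$

The quantity $m(1-\Phi(L))$ is of order $e^{L_m}/L_m$. By (6), $\omega(L)$ therefore decays faster than any power of $L_m$.

For the upper bound, take $L=L_m+1$ and a minimizer of (7). Whenever $qs(t)\ge L$, setting $\xi(t)=0$ increases neither the current term nor any later one. Doing so for $t=1,\dots,T$ in turn gives a minimizer $\hat\xi$ with $\hat s^2\le S=1+L^2/q^2$, which we extend arbitrarily beyond $T$. Also $p\le me^{-L^2/2}\le e^{-L_m}$. Lemma 4 and (11) give

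$$\beta_T\le\Gamma(L)+(1+q)\langle(1-\hat\xi)\hat s\rangle+O(L_m^3e^{-L_m/2})=\Gamma(L)+O(L_m^{-1/3}).$$

The second formula now follows from Lemma 3. ∎

In the regime of the second formula, the upper bound also holds with the periodic schedule from Lemma 3. Hence an asymptotically optimal controller ignores the measurement in most initializations, and periodically applies $\xi=(\sqrt{13}-3)/2$.

For each fixed large $m$, the optimal back-off is bounded uniformly in $a$ and $T$, while the bound of Theorem 2 diverges as $a\to1$ and $T\to\infty$. Minimizing the predicted back-off is therefore worse than the optimum by an arbitrarily large factor.

### C. Optimal Back-off with Input Constraints

Theorem 3 describes the constraint set (2) as posed in [1]. With free inputs, one could escape it by deleting the constraint for $k=0$ and always using the measurement. This is no longer possible if we add

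$$\mathbb P(u_i(t)\ge-\nu)\ge\varrho,\qquad i=1,\dots,m, \tag{14}$$

with $\nu>0$, tightened to $v_{k,i}\ge-\nu+q(1-a)\sqrt{V_{k,ii}}$.

**Theorem 4.** Fix $\varrho$ and $\nu$, and consider the bank with (14). There are constants $c,C>0$ such that the following holds for all sufficiently large $m$, all $T\ge(\ln m)^2$ and all $a$ with $1-a\le(\ln m)^{-2}$.

1. Every admissible controller has $\beta_T\ge c\sqrt{\ln m}$.
2. Every admissible controller with $\Xi=\{0,1\}$ has $\beta_T\ge c(\ln m)^{2/3}$.
3. If $N\ge2+2d/\nu$ and $x_i(0)\le d-C\sqrt{\ln m}$ for all $i$, then some admissible controller satisfies (1) and (14) at all times and has $\beta_T\le C\sqrt{\ln m}$.

Claims 1 and 2 also hold without the state constraint for $k=0$.

*Proof of the lower bounds:* Let $Y(t)=\frac1m\sum_i(r_i(t)+|\mu_i(t)|)$, so that $Y\ge\bar r\ge qs$ by (4). Lemma 2 and $\mathbb E|\mu_i|\le\mathbb E|e_i|$ give

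$$\mathbb E\langle Y\rangle\le\Big(1+\frac{C_0}q\Big)\mathbb E\langle\bar r\rangle,\qquad\beta_T\ge\Big(1-\frac{C_0}{q\sqrt m}\Big)\mathbb E\langle\bar r\rangle .$$

It thus suffices to bound $\mathbb E\langle Y\rangle$ from below.

Let $n$ be the largest even integer with $(1-\Phi(8\nu))^n\ge m^{-1/2}$, and let $n'=\lceil n^{4/3}\rceil$. Then $n$ is of order $\ln m$. For large $m$, we have $a^{n'}\ge\frac12$ and $T\ge n+n'$.

For $t\ge1$, select the $\lceil m/2\rceil$ channels with the smallest values of $r_i(t)+|\mu_i(t)|$. These values are at most $2Y(t)$. Let $\mathcal E_t$ be the event that one selected channel has $w_i(t+l-1)\ge8\nu$ for all $l=0,\dots,n-1$. The selection is known at time $t-1$, so $\mathbb P(\mathcal E_t)\ge1-e^{-\sqrt m/2}$.

The margins evolve as

$$r_i(t+1)=r_i(t)-(1-\xi(t))e_i(t)-v_{0,i}(t). \tag{15}$$

Fix $k$ with $n/2\le k\le n$. Since $v_{0,i}\ge-\nu$ and $r_i(t+k)\ge0$,

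$$r_i(t)+k\nu\ge\sum_{j=0}^{k-1}(1-\xi(t+j))e_i(t+j)=\theta_0\mu_i(t)+\sum_{l=0}^{k-1}\theta_lw_i(t+l-1),$$

where

$$\theta_l=\sum_{j=l}^{k-1}a^{j-l}(1-\xi(t+j))\prod_{h=l}^{j-1}\xi(t+h).$$

With $\pi_l=\prod_{j=l}^{k-1}\xi(t+j)$, telescoping gives $\frac12(1-\pi_l)\le\theta_l\le1$.

Suppose that $\mathcal E_t$ occurs and $Y(t)\le n\nu/4$. The channel provided by $\mathcal E_t$ then gives $8\nu\sum_l\theta_l\le2k\nu$, and hence $\sum_l\pi_l\ge k/2$. Consequently, $\xi(t+k-1)^2s(t+k-1)^2\ge\frac14\sum_l\pi_l^2\ge k/16$. We have shown that, on $\mathcal E_t$,

$$Y(t)>\frac{n\nu}4\qquad\text{or}\qquad\xi(t+k-1)\,s(t+k-1)\ge\frac{\sqrt k}4\ \text{ for all }\ \frac n2\le k\le n . \tag{16}$$

Taking $k=n$ gives $Y(t)+Y(t+n-1)\ge\frac14\min\{n\nu,q\sqrt n\}$ on $\mathcal E_t$. Summing expectations over $t\le T-n+1$ proves claim 1.

For claim 2, divide time into blocks of length $n+n'$. With probability at least $\frac12$, all events $\mathcal E_t$ of a given block occur. There are then two cases.

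- If $\xi=0$ at one of the last $n'$ times, then (16) gives $Y>n\nu/4$ at $n/2$ or more times of the block.
- Otherwise $\xi=1$ at all of these times. At the $j$-th of them, $Y\ge q\sigma(j)\ge q\sqrt j/2$.

In both cases, the sum of $Y$ over the block is at least $n^2\min\{\nu/8,q/3\}$. There are at least $T/(4n')$ complete blocks, so $\mathbb E\langle Y\rangle$ is at least of order $n^2/n'$, that is, $n^{2/3}$. ∎

*Proof of the upper bound:* Define the norm $\|y\|=\max_i|y_i|+\frac{L_m}m\sum_i|y_i|$ and let $\eta=\nu/4$. We use

$$R(t)=\|e(t)\|+L_ms(t),\qquad\xi(t)=1-\eta/R(t)\quad(t\ge1).$$

For large $m$ we have $R(t)\ge L_m\ge\eta$. Thus $\xi(t)\in[0,1]$ and $(1-\xi)|e_i|\le\eta$.

We first bound $\mathbb ER(t)$. Fix $t_0\ge0$ and a block length $n$. For $t_0\le t\le t_0+n$, let $\pi_t=\prod_{j=t_0}^{t-1}a\xi(j)$. By Abel summation, $e(t)-\pi_te(t_0)$ is a convex combination of the sums $\sum_{j=l}^{t-1}w(j)$ with $t_0\le l\le t$. Also $s(t)\le\pi_ts(t_0)+\sqrt n$. Hence

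$$R(t)\le\pi_tR(t_0)+D,\qquad D=2\max_{k\le n}\Big\|\sum_{j=t_0}^{t_0+k-1}w(j)\Big\|+L_m\sqrt n .$$

As long as $\pi_tR(t_0)\ge D$, we have $R(t)\le2\pi_tR(t_0)$, so $\pi_tR(t_0)$ decreases by at least $\eta/2$ per step. Therefore

$$R(t_0+n)\le(R(t_0)-n\eta/2)^++2D .$$

Doob's inequality and $\mathbb E\max_iw_i^2=O(L_m^2)$ give $\mathbb ED^2=O(nL_m^2)$. We can thus choose $n$ of order $L_m^2$ with $\mathbb ED^2\le(n\eta/8)^2$. Then $Z_k=(R(kn)-n\eta/2)^+$ satisfies $Z_0=0$ and $Z_{k+1}\le(Z_k+X_k)^+$, where the $X_k$ are independent copies of $X=2D-n\eta/2$.

For such a recursion with $\mathbb EX<0$, Kingman's bound [14] gives $\mathbb EZ_k\le\operatorname{Var}X/(2|\mathbb EX|)$. Here this is at most $n\eta/8$, so $\mathbb ER(t)\le n\eta$ for all $t$. By symmetry of the channels,

$$\mathbb E|e_i(t)|+\mathbb Es(t)\le F:=n\eta/L_m,$$

and $F$ is of order $L_m$.

Now let $b=F/(q(1-\varrho))$ and choose the margins

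$$r_i(t)=\eta+q\sqrt{s(t)^2+b^2}\qquad(t\ge1).$$

They satisfy (4) and (5). Take $C$ large enough that $r_i(0)=d-x_i(0)\ge\eta+qb$. Since $s(t+1)^2\le s(t)^2+1$, equation (15) gives $v_{0,i}\ge-\eta-q/(2b)\ge-\nu/2$ for large $m$.

Complete each plan by $z_{k+1,i}=(z_{k,i}-\nu/2)^+$ for $k\ge1$. Until the plan reaches zero, its margin grows by $\nu/2$ per step, while $q(s(t+1)^2+b^2+k-1)^{1/2}$ grows by at most $q/(2b)$. So the state constraints hold, and $z_N=0$. The input tightening is at most $q\sqrt{1-a}\le\nu/2$. Hence the controller is admissible.

Markov's inequality gives $\mathbb P(x_i>d)\le F/(qb)=1-\varrho$. Since $u_i=v_{0,i}-(1-a)\xi e_i$, Chebyshev's inequality and (3) give $\mathbb P(u_i<-\nu)\le4(1-a)/\nu^2\le1-\varrho$ for large $m$. Finally, $\beta_T\le\eta+q(b+F)+F=O(L_m)$. ∎

The proof also explains the separation. A reset passes the whole accumulated error to the nominal state at once, so limited inputs have to prepare it long in advance and in most channels. Interpolation can pass on the error at a rate that the inputs are able to absorb.

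## V. Numerical Example

The remainder in Theorem 3 decays slowly, so we evaluate non-asymptotic bounds instead. Consider the bank without input constraints, with $\varrho=0.9$ as in [1], $m=100$, $a=0.999$ and $T=1000$. Then

$$\langle\sigma\rangle\ge\sqrt{500}\int_0^1\sqrt{1-e^{-2x}}\,dx>16.2 .$$

Indirect feedback with active constraints has back-off $q\langle\sigma\rangle\approx21$.

Without a reserve, the union bound of Remark 2 shows that $\xi(1)=\dots=\xi(T)=1$ with probability above $0.97$. Together with (3), every such controller has $\beta_T\ge(0.97q-0.1)\langle\sigma\rangle>18$.

In contrast, take (13) with the simple schedule $\hat\xi\equiv0$ and $L=4.5$. Then $S=1$ and $p\le3.4\cdot10^{-4}$. Lemma 4 gives $\beta_T<7$, and (1) holds in closed loop.

## VI. Conclusion

We have bounded the back-off of all SMPC schemes that use a fixed tube gain and one interpolation variable for state and variance. For large banks of integrators with slow tube gains, we found the sharp constant without input constraints and the sharp order with them. In this setting, the benefit of variable-size tubes depends on a reserve, which minimizing the predicted back-off does not provide.

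It remains open whether the exponent $2/3$ for resets is attained, and what the sharp constant is under input constraints. Matching upper bounds for coupled systems and corresponding limits for the quadratic cost are also unknown.
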